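# Better Optimal than Greedy? Tight Bounds on What Exact Rule Search Can Lose

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting with optimal rules has been observed to outperform boosting with greedily grown rules. However, a rule that is optimal for one round can spoil the later ones, so exact search comes with no evident guarantee for the ensemble. Here, we ask how much it can lose. For the squared loss we show that $k$ optimal rules always achieve at least $1/6$ of the risk reduction of $k$ rules boosted with any other base learner ($1/7$ with regularization). This requires no assumption on the data or the rule language. Conversely, we construct datasets on which the standard greedy learner gains $4.70$ times as much as the optimal one. If the weights of the optimal rules are refitted, our bounds match for every ratio of ensemble sizes: against $k$ greedy rules, $\tau k$ optimal rules secure exactly the fraction $\max_\omega(1-\omega^2/\tau)\sin^2\omega$ in the worst case. As a by-product, the constant $4$ in the classical oracle inequality for the orthogonal greedy algorithm improves to $\pi^2/4$, which is best possible.

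## 1 Introduction

Rule boosting builds an additive model from IF-THEN rules, one rule per round. Boley, Teshuva, Le Bodic and Webb [2] showed that the objective of a round can be maximized exactly by branch-and-bound. The resulting ensembles beat greedy ones on all of their 24 benchmarks. The advantage can be total: on the four rows of an XOR table, the greedy learner never finds a useful first condition, whereas four optimal rules fit the data.

The opposite direction appears not to have been studied. *Can optimal rules yield a worse ensemble than greedy rules, and if so, by how much?*

A seesaw shows why they might. Take a block of data with mass $1$ and label $0$, and two rules that cover it. The first also covers a few scattered points with label sum $+1$, and the second a few with label sum $-1$. On its own, each rule reduces the total squared error by about $1$. But applying the first leaves a residual of $-1$ on the block, so the second now gains about $4$. This in turn makes the first gain about $4$, and so on. An optimal learner with a supply of unrelated rules, each gaining slightly more than $1$, never sets the seesaw in motion.

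This paper shows that (i) *exact search can lose a factor of more than four against the standard greedy learner*, even with unlimited data, and (ii) *for the squared loss it never loses more than a constant factor*, even against a base learner that plans all rounds in advance.

### 1.1 Related Work

The traditional objection to exact rule search is *over-searching* [8]: a wider search fits the sample better and new data worse. The effect studied here is different, as it already shows in the training risk.

For the squared loss, optimal rule boosting is an instance of *matching pursuit* [7], also called the pure greedy algorithm. (The word "greedy" in that literature corresponds to our "optimal".) Its convergence rate on targets of bounded $\ell_1$-norm was studied by DeVore and Temlyakov [4] and Sil'nichenko [9], and settled by Klusowski and Siegel [6]. These results bound the remaining error. They do not compare the risk reductions of two runs of equal length.

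The *corrective* variant refits all weights after each round and corresponds to the orthogonal greedy algorithm. The closest result to ours is due to Barron, Cohen, Dahmen and DeVore [1]. In a Hilbert space, after $m$ rounds and for every combination $v$ of unit dictionary elements with $\ell_1$-weight $B$,

$$\|y-f_m\|^2\le\|y-v\|^2+4B^2/m. \tag{1.1}$$

For our question, (1.1) is vacuous unless the optimal learner has more than four times as many rules as its competitor. The recursion behind it gives the fraction $1/5$ at equal sizes, which turns out not to be tight.

Guarantees based on *approximate submodularity* [3] are multiplicative like ours. They depend on a submodularity ratio or on sparse eigenvalues, which can be arbitrarily small for overlapping rules. Finally, Yang, Le Bodic, Kamp and Boley [10] show on five data points that the standard objective can leave an unboundedly larger risk than their orthogonalized objective. They compare two objectives by remaining risk, whereas we compare two search methods by risk reduction.

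### 1.2 Contributions

1. We prove that the algorithm of [2] is within a factor $6$ of every other base learner at equal ensemble size, or $7$ with regularization (Thm. 3.1, Sec. 3.1).
2. We prove a one-parameter family of inequalities for corrective boosting (Thm. 3.2, Sec. 3.2). It gives the factor $4.70\ldots$ at equal size and replaces the $4$ in (1.1) by $\pi^2/4$.
3. We show that this bound is attained by the standard greedy rule learner on binary features, for every ratio of ensemble sizes (Thm. 4.1, Sec. 4). The same datasets apply without refitting.

The worst case is thus determined exactly for corrective boosting. For the original algorithm we only locate it between $4.70$ and $6$ (or $7$). A small example in Sec. 4.3 shows that no such guarantee holds for the logistic loss.

## 2 Gradient Rule Boosting

### 2.1 Ensembles and Base Learners

Let $(x_i,y_i)_{i=1}^n$ be training data. A **query** $q$ is a conjunction of threshold propositions, and its **extent** is $I(q)=\{i:q(x_i)=1\}$. For binary features, the non-trivial propositions are the features and their negations. An **ensemble** $f=\sum_t w_tq_t$ has the **regularized risk**

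$$L(f)=\frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\frac{\lambda}{2n}\sum_t w_t^2,\qquad\lambda\ge0,$$

and the **gain** $L(0)-L(f)$. Given the current model, let $G(q)$ be the sum of its residuals over $I(q)$. The best weight for a new rule with query $q$, and the resulting drop in $L$, are

$$w=\frac{G(q)}{\lambda/2+|I(q)|},\qquad \mathrm{obj}(q)=\frac{G(q)^2}{n(\lambda/2+|I(q)|)}. \tag{2.1}$$

These are the weight and objective of [2] for the squared loss. Both are $0$ for an empty extent.

A **stagewise ensemble** is obtained from $f_0=0$ by adding arbitrary queries one at a time, with weights (2.1). Two choices of queries are of interest.

- **Optimal boosting** takes a query of maximal objective.
- **Greedy boosting** starts each query from the empty conjunction $\top$. It repeatedly adds the proposition giving the largest objective, until no addition is an improvement.

**Corrective optimal boosting** also takes a query of maximal objective, but then minimizes $L$ over all weights.

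### 2.2 Geometric Form

We compare $m$ rounds of optimal boosting, stagewise or corrective, with a competing ensemble $v$ of $k$ rules. Give each of these $m+k$ rules its own **slot** $s$. Work in $\mathbb R^n\oplus\mathbb R^{m+k}$, with the dot product divided by $n$. Represent a query $q$ in slot $s$ by

$$\big(q(x_1),\dots,q(x_n);\ \sqrt{\lambda/2}\,e_s\big),$$

and the labels by $y=(y_1,\dots,y_n;0)$. Then $L(f)=\|y-f\|^2$, and the gain of $f$ is $2\langle y,f\rangle-\|f\|^2$. We write $\bar f$ for $f$ with its slot coordinates set to zero.

Let $f_t$ be the optimal model after $t$ rounds, $r_t=y-f_t$ its residual, and $\gamma_t$ its gain. Let $c_t^2$, with $c_t\ge0$, be the maximal objective value in round $t$. If $a$ is the normalized vector of a query $q$ in a slot not used by $f_{t-1}$, then $\langle r_{t-1},a\rangle^2=\mathrm{obj}(q)\le c_t^2$.

Write $v=\sum_j b_ja'_j$ with signed unit rule vectors $a_j'$ and $b_j\ge0$. Let $\Gamma$ be its gain and $B=\sum_jb_j$ its **weight**. Then

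$$\langle r_{t-1},v\rangle\le Bc_t. \tag{2.2}$$

If $v$ is stagewise, its $j$-th rule gains exactly $b_j^2$. By Cauchy–Schwarz,

$$B^2\le k\Gamma. \tag{2.3}$$

This is the only property of the competing base learner that our guarantees use.

## 3 Guarantees for the Optimal Base Learner

### 3.1 Stagewise Weights

Without refitting, the residual need not be orthogonal to the model. The model can therefore be large compared with what it has gained. The key fact is that this overshoot is bounded whenever the objective is at a record low.

**Theorem 3.1.** *Let $\Gamma$ be the gain of any stagewise ensemble of $k$ rules. Then $m$ rounds of optimal boosting gain*

$$\gamma_m\ge\frac{m}{4k+\beta m}\,\Gamma,$$

*where $\beta=2$ if $\lambda=0$ and $\beta=3$ otherwise. For $\lambda=0$ we also have $\gamma_m\ge\big(1-(1+\tfrac{5m}{4k})^{-1/5}\big)\Gamma$.*

*Proof.* Assume $\Gamma>0$. Fix $t<m$, and choose $s\le t$ such that $c_{s+1}$ is smallest among $c_1,\dots,c_{t+1}$. Lemma A.1 in the appendix states that then $\|\bar f_s\|^2\le\beta\gamma_s$. Since $f_s$ and $v$ use different slots, (2.2) gives

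$$\Gamma=2\langle r_s,v\rangle+2\langle\bar f_s,v\rangle-\|v\|^2\le2Bc_{s+1}+\|\bar f_s\|^2\le2Bc_{t+1}+\beta\gamma_t.$$

Put $d_t=\Gamma-\beta\gamma_t$. If $d_m\le0$, the first claim holds. Otherwise, $\gamma_{t+1}=\gamma_t+c_{t+1}^2$ and (2.3) yield

$$d_{t+1}\le d_t-\frac{\beta d_t^2}{4k\Gamma},\qquad\text{hence}\qquad\frac1{d_{t+1}}\ge\frac1{d_t}+\frac{\beta}{4k\Gamma}.$$

Thus $d_m\le4k\Gamma/(4k+\beta m)$, which is the first claim.

For the second claim we adapt the argument of [4]. Put $\xi_t=1-\gamma_t/\Gamma$ and $B_t=B+c_1+\dots+c_t$, and assume $\xi_m>0$. For $\lambda=0$, the bound (2.2) applies to every combination of rules, so

$$\Gamma\xi_t=2\langle r_t,v-f_t\rangle-\|v-f_t\|^2\le2c_{t+1}B_t.$$

With $\alpha=c_{t+1}/(2B_t)$ we obtain $\xi_{t+1}\le(1-\alpha)\xi_t$ and $\sqrt{B_{t+1}}\le(1+\alpha)\sqrt{B_t}$. Hence $\xi_t\sqrt{B_t}\le\sqrt B$ for all $t$, and so $c_{t+1}\ge\Gamma\xi_t^3/(2B)$. By (2.3), $\xi_{t+1}\le\xi_t(1-\xi_t^5/(4k))$. Therefore $\xi_t^{-5}$ grows by at least $5/(4k)$ per round. ∎

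### 3.2 Corrective Weights

The usual analysis bounds the progress of each round separately. This loses information, because the same vector $v$ cannot be the worst case for all rounds. We instead compare $v$ with one weighted average of all intermediate models. Adding up per-round inequalities with chosen multipliers is in the spirit of performance estimation [5].

For $\tau>0$ define

$$\rho(\tau)=\max_{0\le\omega\le\pi/2}\Big(1-\frac{\omega^2}{\tau}\Big)\sin^2\omega.$$

Differentiation shows that the maximizer is the unique solution in $(0,\pi/2)$ of

$$\tau=\omega(\omega+\tan\omega). \tag{3.1}$$

For $\tau=1$ we get $\omega\approx0.676$ and $\rho(1)\approx0.2126\approx1/4.704$.

**Theorem 3.2.** *Let $v$ be any ensemble with gain $\Gamma$ and weight $B$. For all $\omega\in[0,\pi/2]$, corrective optimal boosting satisfies*

$$\gamma_m\ge\Big(\Gamma-\frac{\omega^2B^2}{m}\Big)\sin^2\omega. \tag{3.2}$$

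*In particular, $\gamma_m\ge\rho(m/k)\,\Gamma$ if $v$ is a stagewise ensemble of $k$ rules.*

*Proof.* Let $\omega>0$. The models $f_t$ are projections of $y$ onto nested subspaces. So the increments $h_t=f_t-f_{t-1}$ are pairwise orthogonal, and $\gamma_m=\sum_t\|h_t\|^2$. Refitting gains at least as much as a stagewise step, so $\|h_t\|\ge c_t$. Set

$$\theta_t=\omega\Big(1-\frac tm\Big),\qquad p_t=\frac{\sin\theta_t}{\sin\omega},\qquad z=\sum_{t=1}^mp_th_t.$$

As $p_0=1$ and $p_m=0$, summation by parts gives $y-z=\sum_{t=1}^m(p_{t-1}-p_t)\,r_{t-1}$. By concavity of the sine,

$$0\le p_{t-1}-p_t\le\frac\omega m\cdot\frac{\cos\theta_t}{\sin\omega}.$$

Using $\|v-z\|^2\ge0$, then (2.2), and finally $2ab\le a^2+b^2$, we find

$$
\begin{aligned}
\Gamma&\le2\langle y-z,v\rangle+\|z\|^2\\
&\le\sum_{t=1}^m\left(2\,\frac{\omega B}{m}\cdot\frac{\|h_t\|\cos\theta_t}{\sin\omega}+\frac{\|h_t\|^2\sin^2\theta_t}{\sin^2\omega}\right)\\
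&\le\frac{\omega^2B^2}{m}+\frac{\gamma_m}{\sin^2\omega}.
\end{aligned}
$$

This is (3.2). The last claim follows from (2.3). ∎

The proof applies to any dictionary of unit vectors in a Hilbert space. Choosing $\omega=\pi/2$ improves (1.1) to

$$\|y-f_m\|^2\le\|y-v\|^2+\frac{\pi^2}{4}\cdot\frac{B^2}{m}. \tag{3.3}$$

The proof also covers the anytime search of [2]. If each query attains only an $\alpha$-fraction of the maximal objective, then $\|h_t\|^2\ge\alpha c_t^2$, and the guarantee becomes $\rho(\alpha m/k)$.

## 4 Datasets on Which Greedy Rules Win

**Theorem 4.1.** *Let $\lambda\ge0$ and $\tau,\zeta>0$. For every sufficiently large $k$ divisible by $4$, there is a dataset with binary features on which $m=\lceil\tau k\rceil$ rounds of optimal boosting gain at most $\rho(\tau)+\zeta$ times as much as $k$ rounds of greedy boosting. The greedy gain is positive. The statement holds for both stagewise and corrective optimal boosting, however ties are broken.*

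So the function $\rho$ in Thm. 3.2 cannot be improved. Neither can the constant in (3.3). With a constant $C$ in its place, (2.3) would give $1-\rho(\tau)\le C/\tau$. But $1-\rho(\tau)\ge\omega^2/\tau$, and $\omega\to\pi/2$ in (3.1) as $\tau\to\infty$.

We first construct core data and a good sequence of sets. We then add features that make the greedy learner find exactly this sequence. Until the last step we take $\lambda=0$ and let rows carry real masses. All sums are weighted by mass. Up to a common factor, the objective of a set is its squared residual sum divided by its mass.

### 4.1 The Seesaw

**Setting.** Let $\omega$ solve (3.1), put $\kappa=\omega/\tau=1/(\omega+\tan\omega)$, and define the strictly decreasing function

$$u(s)=\frac{\kappa\sin\omega}{\cos(\omega-\kappa s)},\qquad0\le s\le\tau.$$

Then $|u'/u|=\kappa\tan(\omega-\kappa s)\le u$. Direct integration gives

$$\int_0^\tau u^2=\rho(\tau),\qquad\varphi:=\int_0^\tau(u'/u)^2=\kappa(\tan\omega-\omega)\in(0,1),\qquad u(0)=\frac{1+\varphi}2. \tag{4.1}$$

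Fix $b\in(u(0),1)$ so close to $1$ that $(1-b)u(0)<u(\tau)$ and $\rho(\tau)/b^2<\rho(\tau)+\zeta$. Put

$$K=k/2,\qquad M=\lceil m/2\rceil,\qquad R=\lfloor\sqrt k\rfloor,\qquad u_i=u(i\tau/M).$$

In this subsection, $o(1)$ refers to $k\to\infty$ and is uniform over rounds.

The **core** consists of the following disjoint blocks, where $\sigma$ ranges over both signs. Each block has a constant label. For now, we regard a block as an interval whose length is its mass.

| Block | Mass | Label sum |
|---|---|---|
| bulk $Z$ | $1$ | $0$ |
| decoy $D_i^\sigma$, $1\le i\le M$ | $\delta_i=(1-u_i/u_{i-1})^2$ | $\sigma(u_{i-1}-u_i)$ |
| pool $P^\sigma$ | $k^{-2}$ | $\sigma u_M$ |
| store $E_i^\sigma$, $1\le i\le K/2-R$ | $\mu_i=2\varphi(\tfrac12-\tfrac iK)/R^2$ | $0$ |

The decoys will distract the optimal learner. The stores absorb error in early rounds and release it in late rounds. This equalizes the gains of the seesaw, as tightness of (2.3) requires.

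Decoy $D_i^\sigma$ has objective $u_{i-1}^2$. Since $|u'/u|\le u$, we have $\sqrt{\delta_i}\le u_{i-1}\tau/M$. So its label has absolute value $u_{i-1}/\sqrt{\delta_i}\ge K$. By a Riemann sum,

$$\sum_i\delta_i=(\varphi+o(1))/K. \tag{4.2}$$

**Lemma 4.2.** *For large $k$ there are subsets $A_1,\dots,A_{k'}$ of the core, where $k'=k-2R+2$, that contain $Z$ and whose stagewise weights $w_j$ have the following properties.*

*(a) The signs of the $w_j$ alternate and $0<|w_j|\le2$. Moreover, $|w_j|>u_0$ for $j\ge2$, and $|w_j|=b$ for $j\ge4$.*

*(b) The residual sum of the whole core before round $j$ is $0$ for $j=1$. For $j\ge2$ it has the sign of $w_j$.*

*(c) $A_1$ meets no decoy, and $A_j$ meets only decoys with the sign of $w_j$. Every decoy lies in some $A_j$.*

*(d) On a decoy, the residual always has the sign of the label. Its absolute value is at least $3$ and at most that of the label.*

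*Proof.* Start with $A_1=Z\cup P^+$ and $A_2=Z\cup P^-\cup\bigcup_iD_i^-$. Then $w_1=u_M+o(1)$ and $w_2=-(u_M+u_0)+o(1)$. The fitted value on $Z$ is now $-u_0+o(1)$.

The remaining rounds form pairs $p=1,\dots,K-R$. Each pair has a round with $\sigma=+$ followed by one with $\sigma=-$. With $p'=K+1-p$, the set of such a round consists of

- the bulk $Z$;
- all existing stores $E_i^\sigma$ with $p-R<i\le p$ and $E_i^{-\sigma}$ with $p'-R<i\le p'$;
- an initial segment of the concatenation $D_1^\sigma,\dots,D_M^\sigma,P^\sigma$.

We prescribe the weight that moves the fitted value on $Z$ to $\sigma b/2$. It equals $u_0+b/2+o(1)$ in round $3$ and $\sigma b$ afterwards. It is the stagewise weight exactly if the set has residual sum $0$ after the update. Let $X$ be $\sigma$ times the updated residual sum of the set without $Z$. We must choose the segment so that $X=b/2$.

*Stores.* Let $0\le r<R$. After the update, $E_{p-r}^\sigma$ has fitted value $\sigma br+O(1)$. The store $E_{p'-r}^{-\sigma}$ has been used $R$ times with its own sign and $R-r$ times with the opposite sign, so its fitted value is $-\sigma br+O(1)$. Summing against the masses $\mu_i$, the stores contribute

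$$-b\varphi\big(\tfrac12-\tfrac pK\big)+o(1)$$

to $X$ for $R\le p\le K-R$. Within $R$ pairs of the middle some stores are missing, but there both this expression and the true contribution are $o(1)$. For $p<R$ the contribution lies between $-b\varphi/2-o(1)$ and $0$.

*Segment.* With the empty segment, $X\le b\varphi/2+o(1)<b/2$. On decoys and pools the fitted value is at most $bp+O(1)$ in absolute value. By (4.2), the full segment therefore contributes at least $u_0-b\varphi p/K-o(1)$. With (4.1), it gives

$$X\ge u_0-\frac{b\varphi}2-o(1)=\frac b2+(1-b)u_0-o(1)>\frac b2.$$

By continuity, some segment gives $X=b/2$.

For $p\ge R$ we can choose it to end inside the pool. Indeed, by induction all decoys then have fitted values of absolute value $bp+O(R)$. So the segment consisting of exactly the decoys gives $X=b/2+(1-b)u_0-u_M+o(1)<b/2$.

This proves (a) and (c). Property (d) holds because decoy labels are at least $K$ in absolute value, while the fitted values have the same sign and absolute value at most $bK+O(1)$.

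For (b), note that the labels sum to $0$. So the residual sum before round $j$ is minus the fitted value on $Z$, minus $\sum_{i<j}w_i\,\mathrm{mass}(A_i\setminus Z)$. Each term of this sum is $o(1)$. The two terms of a pair cancel up to $O(1/k)$ if $2\le p<R$, and up to $k^{-2}$ if $p\ge R$. Hence the sum is $o(1)$, and $Z$ determines the sign. ∎

### 4.2 Steering the Greedy Learner

We cannot simply make each $A_j$ a feature, since the optimal learner would then isolate whole pools. Instead, we describe $A_j$ by a long conjunction whose conditions each remove very little. Heavy rows with label $0$ guide the greedy learner along it.

*Proof of Thm. 4.1.* Fix a large $k$ and let $\varepsilon>0$ be small. Constants in $O(\varepsilon)$ may depend on $k$. Cut the core outside $Z$ into **slices** $1,\dots,S$ of mass at most $\varepsilon^2$. Each slice lies in one block, and inside or outside each $A_j$. The bulk and each slice become one row.

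For each $j\le k'$ add a **bait** row $C_j$ with mass $\varepsilon$ and label $\operatorname{sign}(w_j)(4+\eta_j)$, where

$$\tfrac12\min_j|w_j|>\eta_1>\dots>\eta_{k'}>0.$$

**Features.** Each decoy $D$ has a feature $x_D$ that is $1$ on $D$ and $0$ on all other rows so far. Each $j\le k'$ has a **family** of features $g_{j,0},\dots,g_{j,S}$. They are $1$ on $C_j$ and $0$ on the other baits. On the core they are $1$, except that $g_{j,i}$ is $0$ on slice $i$ if that slice lies outside $A_j$. We call $g_{j,0}$ a **gate**.

Finally, add **ballast** rows with label $0$. We specify each by the set of features equal to $1$ on it.

- Level $0$, each row of mass $W_0$: the empty set, and $\{z\}$ for every feature $z$ that is not a gate.
- Level $i=1,\dots,S$, each row of mass $W_i$: the set $\{g_{j,0},\dots,g_{j,i-1},z\}$, for every $j$ and every feature $z\ne g_{j,i}$.

The prefix $q_{j,i}=g_{j,0}\cdots g_{j,i}$ covers only ballast of levels above $i$. For $i\ge1$, this is because a ballast row with two features of family $j$ was created for that family, and $g_{j,l}=0$ on its rows of level $l$. In particular, $q_{j,S}$ has the extent $A_j\cup C_j$.

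Consider the stagewise sequence $q_{1,S},\dots,q_{k',S}$. Its weights are $w_j+O(\varepsilon)$, and the ballast keeps residual $0$. So no residual sum along this sequence depends on the $W_i$. Choose $\eta_1,\eta_2,\dots$ in turn, avoiding finitely many values each, so that all prefixes $q_{j,i}$ have non-zero residual sum in round $j$. Then choose $W_S,W_{S-1},\dots,W_0$ in this order, each sufficiently large.

**The greedy run.** We show by induction that round $j$ returns $q_{j,S}$.

*First condition.* Both $\top$ and every proposition other than a positive gate cover a row of level $0$. As $W_0$ is large, the learner picks a gate. By symmetry, all gates cover the same mass. The residual sum of gate $j'$ is that of the core plus that of $C_{j'}$. Among baits with the sign of $w_j$, those already used have residuals below $4$ in absolute value, and $C_j$ has the largest residual of the others. By (b), gate $j$ wins. For $j=1$ it wins because $\eta_1$ is largest.

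*Further conditions.* Suppose the current query is $q_{j,i-1}$. It covers a row of level $i$. So does each of its non-empty augmentations, except the one by $g_{j,i}$. As $W_i$ is large, the learner moves to $q_{j,i}$.

*Stopping.* The query $q_{j,S}$ has objective at least $w_j^2-O(\varepsilon)$. A further proposition that leaves a non-empty proper part of its extent is of one of four types.

1. A feature of another family removes $C_j$ and at most one slice. The objective changes by $-\varepsilon|w_j|(8+2\eta_j-|w_j|)+O(\varepsilon^2)<0$.
2. The negation of such a feature leaves $C_j$ and at most one slice. The objective is $O(\varepsilon)$.
3. A feature $x_D$ leaves part of a decoy, so $j\ge2$ by (c). By (d) and (a), the objective is at most $u_0^2+O(\varepsilon)$, and $u_0^2<w_j^2$.
4. The negation of $x_D$ removes rows whose residuals have the sign of $w_j$ and exceed the mean residual in absolute value, by (c) and (d). Their sum is $O(1/k)$, which is too small to change the sign of the total. So both the mass and the absolute mean decrease, and with them the objective.

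None of these is an improvement, which completes the induction. Rounds after $k'$ cannot increase the risk. So for small $\varepsilon$, greedy boosting gains at least $(1-o(1))\,b^2k$.

**The optimal run.** We show that it fits the decoys in order of their index. Suppose only whole decoys have been fitted so far, and let $i$ be the smallest index of a remaining decoy $D$. By (c), some query $x_D\,q_{j,S}$ has the extent $D$, and its objective is $u_{i-1}^2$. Every query falls into one of three cases.

1. It contains a decoy feature positively. Then it covers only ballast and part of that decoy. It reaches $u_{i-1}^2$ only if its extent is exactly a remaining decoy of index $i$, and it cannot exceed this value.
2. It negates a family feature. Then it covers at most one slice besides baits and ballast, and its objective is $O(\varepsilon)$.
3. Otherwise it covers $Z$. Its core part has a residual sum $G$ with $|G|\le u_{i-1}$. That part has mass at least $1+|G|/Y$, where $Y$ is the largest absolute label in the core. So the objective is at most $u_{i-1}^2/(1+u_{i-1}/Y)+O(\varepsilon)<u_{i-1}^2$.

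Hence the learner takes a decoy of index $i$. Decoys are disjoint, so refitting changes nothing. By (4.1), the gain after $m$ rounds is at most

$$2\sum_{i=1}^Mu_{i-1}^2=(\rho(\tau)+o(1))\,k.$$

The ratio of the two gains is below $\rho(\tau)+\zeta$ for large $k$.

**Unit masses and regularization.** The argument uses finitely many comparisons between distinct extents. All of them are strict, except for the harmless tie between $D_i^+$ and $D_i^-$. Replace each row of mass $\mu$ by $\lfloor N\mu\rfloor$ copies. As $N\to\infty$, rounding and the fixed $\lambda$ have a vanishing effect on weights and objectives. So all comparisons persist for large $N$. ∎

The last step applies equally to a large i.i.d. sample from these rows, with probability tending to one. The gap therefore also appears in the prediction risk and is not caused by overfitting.

### 4.3 The Logistic Loss

For the logistic loss, the algorithm of [2] maximizes $G^2/H$ and uses the Newton weight $-G/H$ when $\lambda=0$. Here $G$ and $H$ sum the first and second loss derivatives over the extent. Newton steps are well known to overshoot, and exact search can lead straight to the rules on which they do.

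Take two binary features. Put $32$, $33$ and $33$ positive rows in the cells $(0,0)$, $(0,1)$ and $(1,0)$. Put one row of each class in cell $(1,1)$. Both learners choose $\top$ twice, reaching the score $3.008$ everywhere. In round $3$, the rounded values of $G^2/H$ are as follows, up to symmetry.

| $\top$ | $x_1=0$ | $x_1=1$ | $(0,0)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|---|
| 3.06 | 3.21 | 0.27 | 1.58 | 1.63 | 9.15 |

The greedy learner takes $x_1=0$, and then $x_2=0$ in round $4$. It ends with a risk below $0.05$. The optimal learner takes cell $(1,1)$ and moves its score to $-7.09$. In round $4$ it takes this cell again and moves its score to about $596$. Its risk then exceeds $5.9$, compared with $\ln2$ for the empty model. Its gain is negative, so no analogue of Thm. 3.1 holds for these weights.

## 5 Conclusions

For the squared loss, the choice between the two base learners is asymmetric. Greedy search can forfeit the entire attainable gain. Exact search forfeits at most a constant factor against any stagewise ensemble, which also limits what look-ahead could add. This gives the empirical findings of [2] a worst-case counterpart. At the same time, the observed dominance of optimal rules is a property of the benchmarks: even with refitting, $(\pi^2/4-o(1))\,k/\varepsilon$ optimal rules can be needed to obtain a $(1-\varepsilon)$-fraction of the gain of $k$ greedy rules, as $\varepsilon\to0$.

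Two questions remain open. One is the exact factor without refitting, which for $\lambda=0$ lies between $4.70$ and $6$. The other is how the factor depends on the number of features, since our extremal datasets use very many.

## A Technical Results

The following proof splits the run at an intermediate round. Related uses of earlier residuals appear in the refined analyses of matching pursuit [6, 9].

**Lemma A.1.** *In stagewise optimal boosting, suppose that $c_{t+1}\le c_s$ for all $s\le t$. Then $\|\bar f_t\|^2\le\beta\gamma_t$, where $\beta=2$ if $\lambda=0$ and $\beta=3$ otherwise.*

*Proof.* Write $f_t=\sum_{s\le t}c_sa_s$ with signed unit rule vectors $a_s$, so that $\gamma_t=\sum_{s\le t}c_s^2$. The penalty $P_s=\|f_s\|^2-\|\bar f_s\|^2$ is non-decreasing in $s$ and vanishes for $\lambda=0$. Since the slots are distinct, $P_s\le\gamma_s$.

Put $c=c_{t+1}$ and fix $z\in[c,2c]$. Let $l\in\{0,\dots,t\}$ be the smallest index with $c_{l+1}\le z$, and let $h=f_t-f_l$. We have

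$$\gamma_l=2\langle r_l,f_l\rangle+\|f_l\|^2,\qquad\gamma_t-\gamma_l=2\langle r_l,h\rangle-\|h\|^2,\qquad r_t=r_l-h.$$

Together these give

$$\|f_t\|^2=\gamma_l-2\langle r_t,f_l\rangle+2\langle r_l,h\rangle-(\gamma_t-\gamma_l).$$

Optimality in round $l+1$ yields $\langle r_l,a_s\rangle\le z$ for $s>l$. Optimality in round $t+1$ yields $|\langle\bar r_t,\bar a_s\rangle|\le c$ for all $s$. The slot coordinates of $r_t$ are those of $-f_t$, so

$$-\langle r_t,f_l\rangle\le c\sum_{s\le l}c_s+P_l.$$

As $2P_l-P_t\le P_t$, we obtain

$$\|\bar f_t\|^2\le P_t+\sum_{s\le l}(c_s^2+2cc_s)+\sum_{l<s\le t}(2zc_s-c_s^2).$$

Every $s\le l$ has $c_s>z$. If $s>l$ and $c_s>z$, then $2zc_s-c_s^2\le c_s^2+2cc_s$. Hence, summing over $s\le t$,

$$\|\bar f_t\|^2\le P_t+\sum_{c_s>z}(c_s^2+2cc_s)+\sum_{c_s\le z}(2zc_s-c_s^2).$$

Now average over $z$ uniform on $[c,2c]$. An index with $c_s\ge2c$ contributes at most $2c_s^2$, which also covers the case $c=0$. Any other index has $c_s=xc$ with $1\le x<2$, and contributes

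$$c\,c_s\big[(x-1)(x+2)+(4-x^2)-x(2-x)\big]=c\,c_s(x^2-x+2)\le2c_s^2.$$

The last step is $(x-1)(x-2)\le0$. Thus $\|\bar f_t\|^2\le P_t+2\gamma_t$, as required. ∎
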